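# A square-root threshold for robust equilibrium selection in general-sum Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium computed in an approximate model of a Markov game is known to be an approximate equilibrium of the true game, with an error that does not depend on the number of states $S$. Thus incentives are robust. This does not imply that nearly identical models lead to similar predictions of strategies and values.

In this paper, we ask whether *any* rule for selecting approximate stationary equilibria makes predictions robust. The rule may be randomized and computationally unbounded. We show two results. First, for every $\zeta>0$, large $S$, and discount factor at least $1/2$, every rule changes its strategies and values by an absolute constant, on average over states, under some perturbation of size $S^{-1/2+\zeta}$. The examples are two-player turn-based games with two actions and a unique equilibrium. The result holds for Markov perfect equilibria of a small constant accuracy depending on $\zeta$. It also holds when incentives are imposed only on average over states, with accuracy $(\log\log S)^{-20}$. For average incentives and small constant accuracy, we prove instability at scale $\exp(-\frac12(\log S)^{1-\zeta})$.

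Second, the exponent $1/2$ is optimal. For fixed numbers of players and actions, a fixed discount factor, and accuracy $S^{-o(1)}$, we construct a rule that tolerates perturbations of size $S^{-1/2-o(1)}$. In zero-sum games, the tolerable perturbation does not depend on $S$.

## 1 Introduction

Markov games are used to predict how strategic agents behave over time. In industrial organization, one estimates a dynamic game from data, computes a Markov perfect equilibrium (MPE), and reports its strategies and values (Ericson and Pakes, 1995; Bajari et al., 2007). Model-based multi-agent reinforcement learning follows the same steps. The model is only approximately right, so one would like an equally plausible model to produce a similar report.

**Robustness of incentives.** Subramanian et al. (2021), in the spirit of Whitt (1980), prove that an MPE of a perturbed game is an approximate MPE of the original game. For total variation perturbations, their bound is independent of $S$. They point out that this does not show the strategies or values to be close to those of a true equilibrium. They also note that the generic continuity theorem of Doraszelski and Escobar (2010) does not say how small the perturbation must be.

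**Robustness of predictions.** Exact equilibria admit no uniform bound of this kind, because a near-tie at one state can be broken either way. Approximate equilibria offer a possible remedy. Each of them serves a whole neighborhood of games, and one may hope to choose among them consistently by regularizing, rounding, or randomizing. Regularization does achieve this in zero-sum games.

We show that in general-sum games every such method fails once the perturbation is polynomially larger than $S^{-1/2}$. The main difficulty is to prove this when the rule may violate incentives at a small fraction of the states. Such a rule can interrupt any long chain of strategic dependence at a few places of its choice. It can also use mixed actions to keep other players indifferent. Our construction defeats both devices.

**Other notions of stability.** Kearns et al. (2000) observe that sampling noise can destabilize the equilibria chosen in backward induction. Balcan and Braverman (2010) study games whose equilibria are assumed to be stable. Our notion is a property of the selection rule. It is close to the Lipschitz continuity of algorithms studied by Kumabe and Yoshida (2023), and to the sensitivity for which Fleming and Yoshida (2024) prove lower bounds in combinatorial optimization.

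Replicable learning asks two runs to return identical outputs (Impagliazzo et al., 2022). For Markov decision processes, Karbasi et al. (2023) show that approximate agreement needs a number of samples only nearly linear in the number of state-action pairs. Our lower bounds apply to approximate agreement.

Computing stationary equilibria is PPAD-hard (Daskalakis et al., 2023). For average incentives, their result relies on the PCP-for-PPAD conjecture of Babichenko et al. (2016), of which OpenAI (2026) has announced a proof. These results restrict running time, whereas our rules may use unlimited computation. We do not use them.

**Origin of the techniques.** The simulation of circuits by turn-based games follows Daskalakis et al. (2023). Simon and Tomkowicz (2018) build a Bayesian game without measurable approximate equilibria. They use a parity rule, and the fact that one mixed action cannot make differently biased observers indifferent. We use both ideas.

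Lemma 2 is a multiscale version of the positive correlation argument of Huang and Sellke (2025). Lemma 3 is a weighted form of depth robustness (Erdős et al., 1975; Schnitger, 1983), with an entropy proof in the spirit of Csóka and Grabowski (2022).

The positive result combines private multiplicative weights (Hardt and Rothblum, 2010) with correlated sampling, as in the reductions of Bun et al. (2023). A square-root law for randomized rounding appears in Kindler et al. (2008).

**Organization.** Sec. 2 presents the model and the results. Sec. 3 proves an instability theorem for random parity networks. Sec. 4 proves the main results, and Sec. 5 concludes.

**Notation.** Logarithms are natural unless a base is shown, and $H_2$ is the binary entropy in bits. The distance from $y$ to the nearest integer is $\|y\|_{\mathbb Z}$. Since $\pi$ denotes strategies, we write $\omega=3.14\ldots$ and $\mathbf e(y)=\exp(\mathrm i\omega y)$. Note that
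$$|\mathbf e(y)-\mathbf e(y')|\le 4\operatorname{dist}(y-y',2\mathbb Z).\tag{1}$$

## 2 System model, robustness, and sample complexity

### 2.1 Dynamic games

A game $\mathscr G=\langle\mathcal N,\mathcal S,(\mathcal A^i)_{i\in\mathcal N},\mathsf P,(r^i)_{i\in\mathcal N},\gamma\rangle$ has finite sets of players, states, and actions, a transition kernel $\mathsf P$, rewards in $[-1,1]$, and a discount factor $\gamma$. Let $S=|\mathcal S|$ and $\mathcal A=\prod_i\mathcal A^i$. All strategies are stationary Markov strategies. For a profile $\pi$, define
$$V^i_\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr^i(s_t,a_t)\Bigm|s_0=s\Big],\qquad \mathrm{gap}^i_\pi(s)=\max_{\tilde\pi^i}V^i_{(\tilde\pi^i,\pi^{-i})}(s)-V^i_\pi(s).$$

**Definition 1.** A profile $\pi$ is an *$\alpha$-MPE* if $\mathrm{gap}^i_\pi(s)\le\alpha$ for all $i$ and $s$. It is an *average $\alpha$-equilibrium* if $\frac1S\sum_s\mathrm{gap}^i_\pi(s)\le\alpha$ for all $i$.

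The second notion is weaker: it is an $\alpha$-Nash equilibrium for a uniformly random initial state. An MPE, that is, a $0$-MPE, always exists (Fink, 1964).

A *binary turn-based game* has two players with actions $\{0,1\}$, and at each state at most one player's action matters. That player is the *mover*. Uniqueness of equilibrium refers to the movers' actions.

### 2.2 Perturbations and selection rules

As in Subramanian et al. (2021), $\widehat{\mathscr G}$ is an *$(\varepsilon,\delta)$-approximation* of $\mathscr G$ if, at every state-action pair, the rewards differ by at most $\varepsilon$ and the transitions differ by at most $\delta$ in total variation. The other components coincide.

**Definition 2.** A *selection rule* is a measurable map $\mathsf F$ that takes a game and an independent random seed $\xi$ and returns a profile.

We compare $\pi=\mathsf F(\mathscr G,\xi)$ with $\hat\pi=\mathsf F(\widehat{\mathscr G},\xi)$, using the same seed. Writing $\hat V$ for values in $\widehat{\mathscr G}$, let
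$$D_{\rm str}=\frac1S\sum_s\max_i d_{\rm TV}\big(\pi^i(s),\hat\pi^i(s)\big),\qquad D_{\rm val}=\frac1S\sum_s\max_i\big|V^i_\pi(s)-\hat V^i_{\hat\pi}(s)\big|.$$

### 2.3 Robustness of equilibrium selection

**Theorem 1.** *For every $\zeta\in(0,1)$ there exist $\alpha_0>0$ and $S_0$ such that the following holds for all $S\ge S_0$ and $\gamma\in[1/2,1)$. Fix one of three regimes.*

| Regime | A *solution* is | Accuracy | $B$ |
|---|---|---|---|
| (R1) | an average $\alpha$-equilibrium | $\alpha\le(\log\log S)^{-20}$ | $S^{1-\zeta}$ |
| (R2) | an $\alpha$-MPE | $\alpha\le\alpha_0$ | $S^{1-\zeta}$ |
| (R3) | an average $\alpha$-equilibrium | $\alpha\le\alpha_0$ | $\exp((\log S)^{1-\zeta})$ |

*There is a random pair $(\mathscr G,\widehat{\mathscr G})$ of binary turn-based games with $S$ states, each almost surely having a unique MPE, such that $\widehat{\mathscr G}$ is a $(0,B^{-1/2})$-approximation of $\mathscr G$ and every selection rule satisfies*
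$$\mathbb P\Big(\pi\text{ solves }\mathscr G,\ \ \hat\pi\text{ solves }\widehat{\mathscr G},\ \ \min\{D_{\rm str},D_{\rm val}\}\le\tfrac1{600}\Big)\le\tfrac1{100}.\tag{2}$$
*Inequality (2) also holds for another random pair of such games, which have equal rewards and whose transitions differ at no more than $S/B$ states.*

In particular, if a rule always returns a solution, then on some fixed pair of nearby games its outputs are far apart for at least 99% of the seeds. The next theorem shows that the exponent in (R1) and (R2) is optimal.

**Theorem 2.** *Fix $\mathcal N,\mathcal S,(\mathcal A^i)$, $\gamma\in(0,1)$, and $\alpha,\rho\in(0,1)$. Let*
$$Z=|\mathcal N|\,S\,|\mathcal A|,\qquad\kappa=\alpha(1-\gamma)/14,\qquad M=1+\lfloor2\kappa^{-2}\log S\rfloor.$$
*There is a selection rule that always returns an $\alpha$-MPE and satisfies, for every $\mathscr G$ and every $(\varepsilon,\delta)$-approximation $\widehat{\mathscr G}$,*
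$$\mathbb P(\pi\ne\hat\pi)\le\rho+(\varepsilon+6\delta)\,\frac{\sqrt{2ZM}}{\kappa}\,\log\frac{8Z^2M}{\rho}.$$

Up to logarithms, the last term is $(\varepsilon+\delta)\sqrt Z/(\alpha(1-\gamma))^2$. The rule is not computationally efficient.

### 2.4 Sample complexity of reproducible predictions

Suppose that the rewards are known and a learner draws $n$ next states from a generative model at every state-action pair.

**Theorem 3.** *For every $\zeta\in(0,1)$ there exist $\alpha_0>0$ and $S_0$ such that the following holds in regimes (R1) and (R2), for $S\ge S_0$ and $\gamma\in[1/2,1)$. Suppose that, in every binary turn-based game with $S$ states,*

1. *the learner returns a solution with probability at least $0.9$, and*
2. *two runs with the same seed and independent samples satisfy $D_{\rm str}\le1/1200$ with probability at least $0.9$.*

*Then $n\ge S^{1-\zeta}$.*

### 2.5 Discussion of the results

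**Zero-sum games.** Here the tolerable perturbation is independent of $S$. This is a standard consequence of entropy regularization (see, e.g., Cen et al., 2021). Appendix A gives a proof.

**Proposition 1.** *For two-player zero-sum games with $|\mathcal A|\ge2$ and $\alpha\in(0,1)$, a deterministic rule returns an $\alpha$-MPE such that, for every $(\varepsilon,\delta)$-approximation that is also zero-sum,*
$$\max_{i,s}d_{\rm TV}\big(\pi^i(s),\hat\pi^i(s)\big)\le\frac{2\log|\mathcal A|}{\alpha(1-\gamma)}\Big(\varepsilon+\frac{4\delta}{1-\gamma}\Big).$$

Theorem 1 shows that no regularizer or refinement has this effect in general-sum games.

**Changing one state.** Let a rule always return a solution, and pass between the two games of the second pair in Theorem 1 one state at a time. By the triangle inequality, some step has $\mathbb E[S\,D_{\rm str}]\ge B/700$. Thus in (R1) and (R2), altering the transitions at a single state moves the selected strategies by a total of order at least $S^{1-\zeta}$.

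**Limitations.** The lower bounds are asymptotic, and $S_0$ is large. In (R3) they do not match Theorem 2.

## 3 Random parity networks

### 3.1 Networks and assignments

Fix integers $L\ge2$ and $p,J\ge1$, and a number $\eta\in(0,1]$. Also fix a *layer kernel* $w$, which gives a distribution $w(\cdot|\ell)$ on $\{0,\dots,\ell-1\}$ for each $1\le\ell<L$. Let $d$ be the least odd integer with $d\ge9\cdot4^p/\eta$, and set
$$\tau=\tfrac1{400},\qquad T=2^{pJ},\qquad K=1+\lceil32\tau^{-2}\log(8d/\tau^2)\rceil,\qquad n_\ell=112\,\tau^{-2}LTK^\ell.$$

Layer $\ell\in\{0,\dots,L-1\}$ has $n_\ell$ nodes. A *network* $R$ gives each node $u$ a *phase* $\theta_u\in[0,2]$ and *inputs* $v_{u,1},\dots,v_{u,d}$. All inputs of layer $0$ equal a dummy node $o$.

In a *random network*, all phases and inputs are independent, and the phases are uniform. Each input of a node in layer $\ell\ge1$ is obtained by drawing $\ell'\sim w(\cdot|\ell)$ and then a uniform node of layer $\ell'$.

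An *assignment* $x$ gives each node a number $x_u\in[0,1]$, with $x_o=0$. Let $g(y)=\lfloor y\rfloor\bmod2$, and define
$$Y_u=\theta_u+\sum_{m=1}^dx_{v_{u,m}},\qquad\mathrm{loss}_u=\|Y_u\|_{\mathbb Z}\,|x_u-g(Y_u)|.$$
So node $u$ should output $g(Y_u)$, but it is nearly free when $Y_u$ is close to an integer.

Write $\langle\cdot\rangle_\ell$ for the average over layer $\ell$. A layer $\ell\ge1$ is *good for $(R,x)$* if $\langle\mathrm{loss}\rangle_\ell\le\tau^2/4$. Layer $0$ is never good.

We compare two assignments on a layer through
$$\sigma_\ell(x,x')^2=1-\big|\langle\mathbf e(x-x')\rangle_\ell\big|=\tfrac12\min_{|z|=1}\big\langle|\mathbf e(x)-z\,\mathbf e(x')|^2\big\rangle_\ell .$$
The second expression shows that $\sigma_\ell$ is a pseudometric. By (1),
$$\sigma_\ell(x,x')^2\le4\,\langle|x-x'-c|\rangle_\ell\qquad\text{for every }c\in\mathbb R.\tag{3}$$

A Markov kernel $\mathsf M$ on $[0,2]$ is *admissible* if it is reversible for the uniform distribution and its spectrum on mean-zero functions lies in $[0,1-1/T]$. Start from a random network $R_0$, keep the inputs fixed, and let the phases evolve independently under $\mathsf M$. This defines a stationary reversible chain $R_0,\dots,R_T$.

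For a set $\mathcal H\subseteq\{1,\dots,L-1\}$, define the decreasing sequence
$$\Gamma_0(\mathcal H)=\mathcal H,\qquad\Gamma_{j+1}(\mathcal H)=\{\ell\in\mathcal H:\ w(\Gamma_j(\mathcal H)\mid\ell)\ge\eta\}.$$

The main result of this section is the following.

**Proposition 2.** *Let $\mathsf M$ be admissible, and let $R\mapsto x(R)$ be any measurable choice of assignments. Let $\mathcal H$ be the set of layers that are good for both $(R_0,x(R_0))$ and $(R_1,x(R_1))$. With probability at least $1-2^{-L}$,*
$$\sigma_\ell\big(x(R_0),x(R_1)\big)\ge\tfrac13\qquad\text{for all }\ell\in\Gamma_J(\mathcal H).$$

### 3.2 Amplification in one layer

Each layer is much larger than all lower layers together. Hence no assignment of the lower layers can set many of its nodes free, or move without affecting it.

**Lemma 1.** *Outside an event of probability at most $32^{-LT}$, the following holds for all $0\le t<t'\le T$, all assignments $x,x'$, and all layers $\ell$ that are good for both $(R_t,x)$ and $(R_{t'},x')$. If*
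$$t'-t=T\qquad\text{or}\qquad w\big(\{\ell':\sigma_{\ell'}(x,x')\ge2^{-p}/3\}\bigm|\ell\big)\ge\eta,$$
*then $\sigma_\ell(x,x')\ge1/3$.*

*Proof.* Let $\chi(y)=(-1)^{\lfloor y\rfloor}$ and $\psi(y)=\chi(y)\min\{1,\|y\|_{\mathbb Z}/\tau\}$. The function $\psi$ is $(1/\tau)$-Lipschitz. Let $Y_u$ and $Y'_u$ correspond to $(R_t,x)$ and $(R_{t'},x')$. Below, $\mathbb E$ averages over the inputs and phases of a fresh node of layer $\ell$, with $x,x'$ held fixed.

*Step 1: uniform concentration.* We claim that, outside an event of the stated probability,
$$\big|\langle\psi(Y)\psi(Y')\rangle_\ell-\mathbb E\,\psi(Y)\psi(Y')\big|\le\tau\tag{4}$$
for all $\ell\ge1$, $t\le t'$, and $x,x'$.

Only the coordinates in lower layers matter, and there are at most $n_\ell/(K-1)$ of them. Round these to positive multiples of $\tau^2/(8d)$. This changes each of the two terms in (4) by at most $\tau/4$. The number of rounded pairs is at most
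$$(8d/\tau^2)^{2n_\ell/(K-1)}\le e^{n_\ell\tau^2/16}.$$
For a fixed pair, the summands are independent. By Hoeffding's inequality, a deviation above $\tau/2$ has probability at most $2e^{-n_\ell\tau^2/8}$. The total failure probability is therefore at most $2L(T+1)^2e^{-7LT}\le32^{-LT}$.

*Step 2: good layers follow their gates.* The phase is uniform, so $\mathbb E\psi(Y)^2\ge1-2\tau$ and $\mathbb E|\psi(Y)-\chi(Y)|=\tau$. Taking equal times and assignments in (4) gives $\langle1-\psi(Y)^2\rangle_\ell\le3\tau$. Since $\chi=\mathbf e\circ g$,
$$|\mathbf e(x_u)-\psi(Y_u)|\le|\psi(Y_u)|\,|\mathbf e(x_u)-\chi(Y_u)|+1-|\psi(Y_u)|\le\frac{4\,\mathrm{loss}_u}\tau+1-\psi(Y_u)^2 .$$
On a good layer this averages to at most $4\tau$, and the same holds for $x'$. Together with (4), we get
$$\big|\langle\mathbf e(x-x')\rangle_\ell\big|\le\big|\mathbb E\,\chi(Y)\chi(Y')\big|+11\tau.\tag{5}$$

*Step 3: the gates decorrelate.* Let $y,y'$ be the sums of the $d$ inputs under $x,x'$, and put $f_y=\chi(\cdot+y)$. In $L^2$ of the uniform distribution on $[0,2]$, the function $f_y$ has mean zero and norm one. With $Q=\mathsf M^{t'-t}$,
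$$\mathbb E\,\chi(Y)\chi(Y')=\mathbb E\,(f_y,Qf_{y'}).$$
If $t'-t=T$, its absolute value is at most $(1-1/T)^T\le0.85$.

In the other case, we use $0\preceq Q\preceq I$. Polarization and (1) give
$$(f_y,Qf_{y'})\le\tfrac14\|f_y+f_{y'}\|_2^2=1-\operatorname{dist}(y-y',2\mathbb Z)\le1-\tfrac14\big(1-\operatorname{Re}\mathbf e(y-y')\big).$$
Replacing $y'$ by $y'+1$ changes the signs of $f_{y'}$ and of $\mathbf e(y-y')$. Therefore
$$\big|\mathbb E\,\chi(Y)\chi(Y')\big|\le1-\tfrac14\big(1-|\mathbb E\,\mathbf e(y-y')|\big).$$
The inputs are independent, so
$$|\mathbb E\,\mathbf e(y-y')|\le\Big(1-\sum_{\ell'}w(\ell'|\ell)\,\sigma_{\ell'}(x,x')^2\Big)^d\le e^{-d\eta4^{-p}/9}\le e^{-1}.$$
Again $|\mathbb E\,\chi(Y)\chi(Y')|\le0.85$. In both cases, (5) yields $\sigma_\ell^2\ge0.15-11\tau\ge1/9$. ∎

### 3.3 Homogeneous paths

A rule might jump rarely, move different layers at different times, or keep changing the layers on which it errs. The next lemma produces a path on which none of this happens.

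**Lemma 2.** *Let $(R_t)$ be a stationary reversible Markov chain, and let $T$ be a power of two. Color pairs of states measurably and symmetrically with at most $q$ colors. Let $\mathcal E$ be a symmetric measurable set of pairs, and put $p_0=\mathbb P((R_0,R_1)\in\mathcal E)$. With probability at least $(p_0/q^2)^T$, both of the following hold:*

1. *$(R_t,R_{t+1})\in\mathcal E$ for all $t<T$;*
2. *for each $j\le\log_2T$, all pairs $(R_{m2^j},R_{(m+1)2^j})$ with $0\le m<T/2^j$ have the same color.*

*Proof.* We construct sets $\mathcal F_j$ of paths of length $2^j$ that are invariant under reversal. Let $\mathcal F_0$ be the most probable color class in $\mathcal E$, so that $\mathbb P(\mathcal F_0)\ge p_0/q$.

Consider a path of length $2^{j+1}$. Given its midpoint, the reversed first half and the second half are independent and identically distributed. By Jensen's inequality, both halves lie in $\mathcal F_j$ with probability at least $\mathbb P(\mathcal F_j)^2$. Among such paths, keep those whose pair of endpoints has the most probable color. This set $\mathcal F_{j+1}$ is invariant under reversal, and
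$$\mathbb P(\mathcal F_{j+1})/q\ge\big(\mathbb P(\mathcal F_j)/q\big)^2.$$
Iterating up to $j=\log_2T$ proves the lemma. ∎

*Proof of Proposition 2.* Let $\mathcal E$ be the set of pairs for which the conclusion fails, and suppose that $p_0>2^{-L}$. Color a pair $(R,R')$ by two sets: the layers that are good at both ends, and the layers with $\sigma_\ell(x(R),x(R'))\ge2^{-p}/3$. There are at most $4^L$ colors.

The event of Lemma 2 has probability greater than $32^{-LT}$. So some path satisfies the conclusions of both lemmas. Fix this path. All of its steps have the same set $\mathcal H$, so the layers of $\mathcal H$ are good at all times.

Call $[m2^{pi},(m+1)2^{pi}]$ an interval of level $i$. We show by induction on $j=0,\dots,J$ that every $\ell\in\Gamma_j(\mathcal H)$ has $\sigma_\ell\ge1/3$ across every interval of level $J-j$. For $j=0$, this is the first case of Lemma 1.

Assume the claim for $j$, and let $\ell'\in\Gamma_j(\mathcal H)$. An interval of level $J-j$ consists of $2^p$ intervals of the next lower level. By the triangle inequality, $\sigma_{\ell'}\ge2^{-p}/3$ across one of them. All intervals of that level have the same color, so the same bound holds across each. The second case of Lemma 1 now proves the claim for $j+1$.

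For $j=J$, the claim says that $(R_0,R_1)\notin\mathcal E$, which is a contradiction. ∎

### 3.4 A layer kernel that tolerates bad layers

Let $L=2^k$, and write layers as strings of $k$ bits, with the most significant bit first. The *dyadic kernel* picks a uniformly random position at which $\ell$ has a one. It keeps the earlier bits, changes that bit to zero, and draws the later bits uniformly.

**Lemma 3.** *Consider the dyadic kernel with $\eta\le1/16$. If $|\mathcal H|\ge(1-\eta)L$ and $J<\frac14L^{1-2H_2(2\sqrt\eta)}$, then $|\Gamma_J(\mathcal H)|\ge L/2$.*

*Proof.* Write $\Gamma_j=\Gamma_j(\mathcal H)$. Define $h(\ell)=J+1+\ell$ on $\Gamma_J$, and $h(\ell)=\min\{j:\ell\notin\Gamma_j\}$ elsewhere. Then
$$w\big(\{h\ge h(\ell)\}\bigm|\ell\big)<\eta\qquad\text{for all }\ell\in\mathcal H.\tag{6}$$
Indeed, the left side is zero if $\ell\in\Gamma_J$. Otherwise $j=h(\ell)$ lies in $[1,J]$, we have $\{h\ge j\}=\Gamma_{j-1}$, and $\ell\notin\Gamma_j$.

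Draw a uniform position $i\le k$ and a uniform prefix $z$ of length $i-1$. Let $\ell^0,\ell^1$ be independent uniform completions of $z0$ and $z1$. Each pair has probability at most $\frac2Lw(\ell^0|\ell^1)$. By (6) and the bound on $|\mathcal H|$,
$$\mathbb P\big(h(\ell^0)\ge h(\ell^1)\big)\le4\eta.$$

Let $q$ be this probability conditional on $(i,z)$. There is a threshold $t$ such that, conditionally,
$$\mathbb P(h(\ell^0)\ge t)\le\sqrt q\qquad\text{and}\qquad\mathbb P(h(\ell^1)<t)\le\sqrt q.$$
This is trivial for $q=1$. Otherwise, take the least integer $t$ satisfying the first inequality, and use $\mathbb P(h(\ell^0)\ge t-1)\,\mathbb P(h(\ell^1)\le t-1)\le q$.

Now let $\ell$ be uniform. These thresholds predict each bit of $\ell$ from $h(\ell)$ and the earlier bits. Averaged over positions, the error probability is at most $2\sqrt\eta\le1/2$. The chain rule, Fano's inequality, and concavity bound the conditional entropy in bits:
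$$H(\ell\mid h(\ell))\le kH_2(2\sqrt\eta).$$

Suppose that $|\Gamma_J|<L/2$. The complement of $\Gamma_J$ is $\{h\le J\}$, and $h$ takes at most $J+1$ values on it. Hence
$$H(\ell\mid h(\ell))\ge\tfrac12\big(k-1-\log_2(J+1)\big).$$
The two bounds give $2J\ge J+1\ge\frac12L^{1-2H_2(2\sqrt\eta)}$, contrary to the assumption. ∎

## 4 Proof of the main results

### 4.1 Road map of the proof

We turn a network into a game whose approximate equilibria are assignments of small loss. Proposition 2 then applies to every selection rule. Theorems 1 and 3 follow by choosing the parameters and three admissible kernels. The proof of Theorem 2 is independent of this construction.

### 4.2 Relationship between networks and games

It suffices to construct the games for $\gamma=1/2$. For larger $\gamma$, follow the transition kernel with probability $(1-\gamma)/\gamma$ and otherwise stay put. The Bellman equation of every profile then reduces to $V=\frac12r_\pi+\frac12\mathsf P_\pi V$. All values are unchanged, and perturbations only become smaller.

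Let
$$S_1=2(d+1)Ln_{L-1},\qquad\beta=\frac{\eta\tau^2}{1280(d+2)^2},$$
and assume $S_1\le S/4$. For a node $u$ of layer $\ell$, put $m_u=\lfloor(S-2)/S_1\rfloor K^{L-1-\ell}$. The game $\mathscr G(R)$ has the following *core* states for each node $u$:

- a class $C_u$ of $(d+1)m_u$ states, where player 1 moves;
- classes $C_{u,1},\dots,C_{u,d+1}$ of $m_u$ states each, where player 2 moves.

The core has between $S/2$ and $S-2$ states. They are divided equally among the layers, and equally among the nodes of each layer. Nobody moves at the remaining states. One of these, $s^+$, pays $1$ to player 2, and all other rewards outside the core are zero. Another is called $s^0$, and we set $C_o=\{s^0\}$.

With probability $1-\beta$, the next state is uniform on $\mathcal S$. With probability $\beta$, it is drawn from a *link kernel* $\mathsf L$, defined as follows. Entering a class means entering a uniform state of that class.

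- At $C_u$, action 1 enters $C_{u,j}$ for a uniform odd $j$, and action 0 does so for a uniform even $j$.
- At $C_{u,j}$, action 0 enters $s^0$. Action 1 enters $C_{v_{u,m}}$ with probability $1/(d+2)$ for each $m\le d$. It enters $s^+$ with probability $\theta_u/(d+2)$, and $s^0$ otherwise.
- Outside the core, $\mathsf L$ stays put.

In the core, action 0 pays nothing. Action 1 pays $1$ to the other player and $-\beta c_s/2$ to the mover, where $c_s=1/(d+1)$ on $C_u$ and $c_s=j/(d+2)$ on $C_{u,j}$.

The rewards do not depend on $R$. Changing $\theta_u$ to $\hat\theta_u$ affects only the transitions at the classes $C_{u,j}$, by at most $|\theta_u-\hat\theta_u|$ in total variation.

Write $\pi(s)$ for the probability that the mover chooses action 1. The *assignment of $\pi$* sets $x_u$ to the average of $\pi(s)$ over $C_u$.

**Lemma 4.** *Let $\alpha\le\beta^2$.*

1. *If $\pi$ is an $\alpha$-MPE of $\mathscr G(R)$, then all layers $\ell\ge1$ are good for its assignment. If $\pi$ is an average $\alpha$-equilibrium, then all but at most $\eta L/4$ of them are good.*
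2. *Let $\pi,\hat\pi$ be profiles in $\mathscr G(R),\mathscr G(\hat R)$, with assignments $x,\hat x$. If $\sigma_\ell(x,\hat x)\ge1/3$ for at least half of the layers, then $\min\{D_{\rm str},D_{\rm val}\}>1/600$.*
3. *For a random network $R$, the game $\mathscr G(R)$ almost surely has a unique MPE.*

*Proof.* The uniform transition adds the same amount to the value of every state. Thus $2V^i_\pi=h^i+\text{const}$, where $h^i=r^i_\pi+\frac\beta2\mathsf L_\pi h^i$ and $\|h^i\|_\infty\le2$.

Let $\phi^i(s)$ equal $\pi(s)$ where the other player moves, $0$ where $i$ moves, and the reward of $i$ outside the core. Then
$$\|h^i-\phi^i\|_\infty\le2\beta.\tag{7}$$

Let $t_{u,j}$ be the average of $\pi$ over $C_{u,j}$, and put $\tilde g_u=\sum_j(-1)^{j+1}t_{u,j}$. Measured with the unnormalized values $2V^i_\pi$, the mover's advantage of action 1 over action 0 is
$$A(s)=\tfrac\beta2\big[(\mathsf L(s,1)-\mathsf L(s,0))h^i-c_s\big].$$
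By (7), $|2A(s)/\beta-\Delta(s)|\le4\beta$, where
$$\Delta=\frac{2\tilde g_u-1}{d+1}\ \text{ on }C_u,\qquad\Delta=\frac{Y_u-j}{d+2}\ \text{ on }C_{u,j}.$$

*Part 1.* For $q\in[0,1]$, let $\mathrm{reg}(z,q)=\max\{z,0\}-qz$. This function is nonnegative, affine in $q$, and positively homogeneous and 1-Lipschitz in $z$.

Let player $i$ switch to the better one-step action wherever $i$ moves. The unnormalized gain is the expected discounted sum of $\mathrm{reg}(A,\pi)$ over visits to those states. Keeping only the first term gives $\mathrm{reg}(A(s),\pi(s))\le2\,\mathrm{gap}^i_\pi(s)$. Therefore
$$\mathrm{reg}(\Delta(s),\pi(s))\le4\,\mathrm{gap}^i_\pi(s)/\beta+4\beta.\tag{8}$$
For an $\alpha$-MPE, (8) is at most $20\beta$ at each core state. For an average $\alpha$-equilibrium, the mover's gap averages to at most $4\alpha$ over the core, so (8) averages to at most $20\beta$.

Let $\rho_u$ and $\rho_{u,j}$ be the averages of the left side of (8) over $C_u$ and $C_{u,j}$. We may assume $Y_u<d+2$, since otherwise $\mathrm{loss}_u=0$. Then $g(Y_u)=\sum_j(-1)^{j+1}\mathbb 1\{Y_u\ge j\}$. Moreover,
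$$(d+2)\rho_{u,j}=|Y_u-j|\,\big|t_{u,j}-\mathbb 1\{Y_u\ge j\}\big|,$$
which implies
$$\|Y_u\|_{\mathbb Z}\,|\tilde g_u-g(Y_u)|\le(d+2)\sum_j\rho_{u,j}.$$
The Lipschitz property gives
$$\tfrac{d+1}2\rho_u=\mathrm{reg}\big(\tilde g_u-\tfrac12,x_u\big)\ge\tfrac12|x_u-g(Y_u)|-|\tilde g_u-g(Y_u)|.$$
Multiplying by $2\|Y_u\|_{\mathbb Z}\le1$, we obtain
$$\mathrm{loss}_u\le\tfrac{d+1}2\rho_u+2(d+2)\sum_j\rho_{u,j}\le4(d+2)^2\Big[\tfrac12\rho_u+\tfrac1{2(d+1)}\sum_j\rho_{u,j}\Big].$$
The bracket is the average of the left side of (8) over the states of node $u$. So the loss is at most $80(d+2)^2\beta=\eta\tau^2/16$. This holds at every node for an $\alpha$-MPE, and on average over layers for an average $\alpha$-equilibrium. Markov's inequality completes the proof.

*Part 2.* By (3), $\frac1L\sum_\ell\langle|x-\hat x-c|\rangle_\ell\ge1/72$ for every $c$. The classes $C_u$ contain at least a quarter of all states, so $D_{\rm str}\ge1/288$.

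On these classes, (7) shows that $2V^2_\pi(s)$ is within $2\beta$ of $\pi(s)$ plus a constant. The same holds in the other game. Hence $D_{\rm val}\ge\frac18(\frac1{72}-4\beta)>\frac1{600}$.

*Part 3.* The links within the core are acyclic, so we argue by induction on the layer. Suppose that equilibrium play below node $u$ is determined. Then so is $h^i$ there, and it does not depend on $\theta_u$.

On $C_{u,j}$, the advantage is an affine function of $\theta_u$ with nonzero slope, so it is almost surely nonzero. Hence each $t_{u,j}$ is determined and lies in $\{0,1\}$. On $C_u$ we then have $|\Delta|\ge1/(d+1)>4\beta$, so the action there is determined as well. ∎

### 4.3 Proof of Theorem 1

**Choice of parameters.** For large $S$, we choose parameters such that $L\to\infty$ and
$$S_1\le S/4,\qquad T\ge14B,\qquad\alpha\le\beta^2.\tag{9}$$
Note that $\log(S_1/T)=L\log K+O(\log(dLK))$.

*Regime (R1).* Use the dyadic kernel and $p=\lceil(\log\log\log S)^{1/2}\rceil$. Let $L=2^k$ be the least power of two that is at least $(8/p)\log_2S$, and let $\eta=k^{-3}$. Then
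$$k=\Theta(\log\log S),\qquad d=k^{3+o(1)},\qquad K=O(p^2),\qquad\beta^2=k^{-18-o(1)}.$$
Hence $\beta^2\ge(\log\log S)^{-20}$ and $\log(S_1/T)=o(\log S)$. Take the largest $J$ with $S_1\le S/4$. Then $T=S^{1-o(1)}$ and $J<(\log_2S)/p\le L/8$. Since $kH_2(2k^{-3/2})\to0$, the condition on $J$ in Lemma 3 holds.

*Regime (R2).* Use $w(\ell-1|\ell)=1$, $\eta=1$, and $L=2J+2$. Here $K=O(p)$, so we can fix $p$ with $2\log_2K\le\zeta p/2$. Take the largest $J$ with $S_1\le S/4$. Then $\log S\le(1+\zeta/2+o(1))\log T$, which gives $T\ge14S^{1-\zeta}$.

*Regime (R3).* Use the dyadic kernel and $p=1$. Fix $\eta\le1/16$ with $2H_2(2\sqrt\eta)\le\zeta/4$. Let $L$ be the largest power of two with $K^L\le\sqrt S$, and let $J=\lceil L^{1-\zeta/2}\rceil$. Then $L=\Theta(\log S)$, $14B\le T=S^{o(1)}$, and $S_1\le S^{1/2+o(1)}$. The condition on $J$ in Lemma 3 holds.

In (R2) and (R3), $\beta$ depends only on $\zeta$. Let $\alpha_0$ be the smaller of the two values of $\beta^2$. This establishes (9).

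**Instability for any admissible kernel.** Let $\mathscr G=\mathscr G(R_0)$ and $\widehat{\mathscr G}=\mathscr G(R_1)$. By Lemma 4, both almost surely have a unique MPE. Fix a seed, and let $x(R)$ be the assignment of $\mathsf F(\mathscr G(R),\xi)$.

Suppose that both outputs are solutions. In (R2), Lemma 4 gives $\mathcal H=\{1,\dots,L-1\}$, so $\Gamma_J(\mathcal H)=\{J+1,\dots,L-1\}$. In (R1) and (R3), it gives $|\mathcal H|\ge L-1-\eta L/2\ge(1-\eta)L$, so Lemma 3 applies. In all cases, $|\Gamma_J(\mathcal H)|\ge L/2$.

By Proposition 2 and Part 2 of Lemma 4,
$$\mathbb P\Big(\pi\text{ solves }\mathscr G,\ \ \hat\pi\text{ solves }\widehat{\mathscr G},\ \ \min\{D_{\rm str},D_{\rm val}\}\le\tfrac1{600}\Big)\le2^{-L}.\tag{10}$$
This remains true after averaging over the seed.

**Small perturbations.** Let $\delta=B^{-1/2}$. With probability $1/2$, the kernel $\mathsf M$ leaves the phase unchanged. Otherwise, it adds a uniform number from $[-\delta,\delta]$ and reflects at $0$ and $2$.

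The functions $\cos(j\omega\theta/2)$, $j\ge1$, form an orthogonal basis of the mean-zero functions. They are eigenfunctions with eigenvalues $\frac12(1+\sin v_j/v_j)$, where $v_j=j\omega\delta/2\ge\delta$. Since $\sin v/v\le1-\min\{v,1\}^2/7$, these eigenvalues lie in $[0,1-\delta^2/14]$.

By (9), $\mathsf M$ is admissible. Each phase moves by at most $\delta$, so (10) proves the first assertion.

**Sparse perturbations.** Let $\mathsf M$ redraw the phase with probability $1/T$ and otherwise keep it. This kernel is admissible. The expected number of states whose transitions change is at most $S/T$. So at most $S/B$ states change with probability at least $1/2$. Conditioning on this event at most doubles the probability in (10), which proves the second assertion. ∎

### 4.4 Proof of Theorem 2

We use the following case of Theorem 1 of Subramanian et al. (2021). Let $\pi$ be an MPE, with values $V^i$, of a model with rewards $\tilde r$ and kernel $\mathsf Q$. Suppose that $|r^i-\tilde r^i|\le\varepsilon'$ and $|(\mathsf P-\mathsf Q)V^i|\le\Delta$ for every player and state-action pair. Then $\pi$ is a $\big(2\varepsilon'+2\gamma\Delta/(1-\gamma)\big)$-MPE of $\mathscr G$.

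**The procedure.** All noise variables are independent Laplace variables of scale $b=\kappa/\log(8Z^2M/\rho)$.

Add noise to each reward, clip it to $[-1,1]$, and round it to a fixed finite $\kappa$-net of $[-1,1]$. Call the result $\tilde r$. For each state-action pair $z$, let $\mathsf Q_z$ initially be uniform, and give $z$ a threshold equal to $3\kappa$ plus noise. Then repeat the following round.

1. Choose an MPE $\pi$ of the model $(\tilde r,\mathsf Q)$ by a fixed convention. Let $V^i$ be its values.
2. Go through all $z$ and all $f\in\{\pm V^i:i\in\mathcal N\}$ in a fixed order. Test whether $(\mathsf P_z-\mathsf Q_z)f$ plus fresh noise reaches the threshold of $z$. If no test succeeds, return $\pi$.
3. At the first success, return $\pi$ if this is the $M$th success of $z$. Otherwise, multiply $\mathsf Q_z$ by $e^{\kappa f}$, normalize it, redraw the threshold of $z$, and begin a new round.

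**Accuracy.** There are at most $ZM$ rounds and $4Z^2M$ noise variables. With probability at least $1-\rho/2$, all of them have absolute value at most $\kappa$.

On this event, a success implies $(\mathsf P_z-\mathsf Q_z)f\ge\kappa$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(\mathsf P_z\|\mathsf Q_z)$ by
$$\kappa\,\mathsf P_zf-\log\mathsf Q_ze^{\kappa f}\ge\kappa^2/2.$$
This divergence starts at no more than $\log S$, so no pair has $M$ successes. The procedure therefore ends with a round in which all tests fail. In that round, $|(\mathsf P-\mathsf Q)V^i|\le5\kappa$ and $|r^i-\tilde r^i|\le2\kappa$. By the result quoted above, $\pi$ is an $\alpha$-MPE.

**Stability.** The *transcript* consists of $\tilde r$ and the outcomes of all tests. It takes finitely many values and determines the output.

Group the noise into at most $2ZM$ *components*. There is one for each reward entry, and one for each threshold together with the tests made against it. For a given game, a transcript determines all the quantities tested. Its probability is therefore a product $\prod_cF_c$ over components. Let $\hat F_c$ be the corresponding factors for $\widehat{\mathscr G}$, and put $\lambda=(\varepsilon+6\delta)/b$.

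We claim that $|\log(\hat F_c/F_c)|\le\lambda$. For a reward, this follows from the Laplace density. For a threshold, we use the sparse vector argument (Dwork and Roth, 2014). All tests except possibly the last one fail, and each tested quantity changes by at most $2\delta$. Raising the threshold by $2\delta$ and the noise of a successful test by $4\delta$ preserves all outcomes. This changes the density by a factor of at most $e^{6\delta/b}$.

Now consider the procedure that uses $\widehat{\mathscr G}$ in component $c$ and $\mathscr G$ in all others. Its transcript probabilities sum to one, so $\mathbb E_{\mathscr G}[\hat F_c/F_c]=1$. Hoeffding's lemma then gives $\mathbb E_{\mathscr G}\log(F_c/\hat F_c)\le\lambda^2/2$.

Summing over $c$, the divergence between the two transcript distributions is at most $ZM\lambda^2$. By Pinsker's inequality, their total variation distance is at most $\lambda\sqrt{ZM/2}$.

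**The rule.** Correlated sampling (Holenstein, 2007) uses one seed to sample from every distribution on a finite set. Any two of the samples differ with probability at most twice the total variation distance between their distributions.

Sample the transcript in this way. If its output is not an $\alpha$-MPE, replace it by the first $\alpha$-MPE in a fixed enumeration of the rational profiles, which exists by continuity. In each of the two games, this happens with probability at most $\rho/2$. Hence $\mathbb P(\pi\ne\hat\pi)\le\rho+\lambda\sqrt{2ZM}$. ∎

### 4.5 Proof of Theorem 3

Choose the parameters of Sec. 4.3 with $\zeta/2$ in place of $\zeta$, and suppose that $n<S^{1-\zeta}$. Then $n\le T^2/S$.

The transitions at $C_{u,j}$ are affine in $\theta_u$. So each sample there can be generated from one coin of bias $\theta_u/2$, together with randomness that does not depend on the phases. A node has at most $S/n_0$ states, so it needs at most $4nS/n_0\le T$ coins.

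Let $\mathsf M$ toss $T$ coins of bias $\theta/2$ and then draw a new phase from the posterior under the uniform prior. This beta-binomial kernel is reversible and positive semidefinite, and its second eigenvalue is $T/(T+2)$ (Diaconis et al., 2008). It is therefore admissible.

Let $\pi^*$ be the learner's output on samples generated from these coins. The two phase vectors are exchangeable given the coins. Hence $\pi^*$ is distributed as a run of the learner in $\mathscr G$, and also as a run in $\widehat{\mathscr G}$.

Define a selection rule that simulates samples from its input game, using an independent part of its seed, and then runs the learner with the same seed as $\pi^*$. Let $\pi,\hat\pi$ be its outputs. By the two hypotheses and a union bound, with probability at least $0.6$ both are solutions and both lie within $1/1200$ of $\pi^*$. On this event $D_{\rm str}\le1/600$, which contradicts (10). ∎

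## 5 Conclusion

In general-sum Markov games, incentives tolerate model errors of a size independent of the number of states. Predictions do not. Under the best selection rule, the tolerable error has exponent $-1/2$ in the number of states. We proved this for Markov perfect equilibria as the constant accuracy becomes small, and for average equilibria of accuracy $(\log\log S)^{-20}$. Multiplicity of exact equilibria is not the cause, since each game in the construction has only one.

One case remains open. For average equilibria of constant accuracy, we prove instability only at scale $\exp(-\frac12(\log S)^{1-\zeta})$. The loss arises in Lemma 3, and we do not know whether the exponent $1/2$ is correct in this case.

## Appendix A Proof of Proposition 1

Let $\lambda=\alpha(1-\gamma)/(2\log|\mathcal A|)$, let $H$ denote entropy in nats, and put $Q_v=(1-\gamma)r^1+\gamma\mathsf Pv$. The operator
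$$v\mapsto\Big(\max_x\min_y\big\{x^\top Q_v(s)y+\lambda H(x)-\lambda H(y)\big\}\Big)_{s\in\mathcal S}$$
is a $\gamma$-contraction. Its fixed point $v$ satisfies $\|v\|_\infty\le2$. The rule plays the unique saddle point $(x,y)$ at each state.

For this profile, $v$ satisfies the evaluation equation and both best-response equations up to an error of $\lambda\log|\mathcal A|$. The three corresponding value functions are therefore within $\alpha/2$ of $v$, so the profile is an $\alpha$-MPE.

Let $Q$ and $\hat Q$ be the matrices at the fixed points of the two games. We have $\|v-\hat v\|_\infty\le\|Q-\hat Q\|_\infty$ and
$$\|Q-\hat Q\|_\infty\le(1-\gamma)\varepsilon+4\delta+\gamma\|v-\hat v\|_\infty.$$
Hence $\|Q-\hat Q\|_\infty\le\varepsilon+4\delta/(1-\gamma)$.

At each state, $\lambda\log x=Qy$ and $\lambda\log y=-Q^\top x$, up to additive constants. Subtract these conditions for the two games, and pair them with $x-\hat x$ and $y-\hat y$. Pinsker's inequality gives
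$$\lambda\big(\|x-\hat x\|_1^2+\|y-\hat y\|_1^2\big)\le(x-\hat x)^\top(Q-\hat Q)\hat y-\hat x^\top(Q-\hat Q)(y-\hat y).$$
Therefore $\|x-\hat x\|_1+\|y-\hat y\|_1\le2\|Q-\hat Q\|_\infty/\lambda$, which proves the claim. ∎
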